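# How Small Can the Sources Be? A Sharp Threshold for Multi-Source Hybrid Transfer Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid transfer reinforcement learning (RL), an agent supplements costly interaction with a target MDP by data from sources whose dynamics may be shifted. Qu et al. showed that such data help when every source transition either equals the target's or is $\beta$-far from it. Their guarantee asks each source for $\widetilde\Omega(H^3/\varepsilon^2+S/\beta^2)$ samples per state-action pair. We ask how small the sources can be when there are $N$ of them, and answer up to an absolute constant for small $\varepsilon$. With $L$ a logarithmic factor and $\log N\gtrsim L$, the threshold is

$$m^\star=\Big(\frac L\beta+\frac{L^2}{\beta^2\log N}\Big)\Big(1+\sqrt{\frac S{\log N}}\Big)+\Big(\frac{SL^2}{\beta^2}\Big)^{1/3}.$$

Above it, a signed weighting of the sources makes the target sample complexity polylogarithmic in $1/\varepsilon$. Below it, every algorithm needs the $\Omega(H^3SA/\varepsilon^2)$ samples of pure online RL, even if 99% of the sources are exactly right at every pair. As $N$ grows, the threshold falls from the cost of identity testing to $\widetilde\Theta((S/\beta^2)^{1/3}+1/\beta)$. Sources can therefore be useful together when each is too small to be tested.

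## 1 Introduction

Interaction with a real environment is often the most expensive part of RL, and transfer tries to replace some of it with data recorded elsewhere. These data frequently arrive as many short logs, one per vehicle, clinic or simulator run. At a given state-action pair, some logs follow the target's dynamics and others do not. The learner is not told which.

Qu, Shi, Panaganti, You and Wierman (2024) formalized transfer under shifted dynamics as hybrid transfer RL (HTRL). They proved that an arbitrary shift can make source data worthless. For a $\beta$-separable shift, their algorithm HySRL locates the shifted pairs and relearns only those. They handle $N$ sources by comparing each one with the target, so each source must be large enough to be learned on its own.

An obvious economy is to test each source and merge those that pass. This still takes about $\sqrt S/\beta^2$ samples per source and pair. But the learner need not know which sources are right. It needs only the transition that the right ones share. This suggests the following question.

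> *How few samples can each source hold before the collection stops being useful for transfer?*

**Contributions.** We answer this question for tabular MDPs with $S$ states, $A$ actions and horizon $H$.

- If the sources hold fewer than $cm^\star$ samples per pair, the target sample complexity is that of pure online RL (Theorem 1).
- If they hold more than $Cm^\star$, an explicit algorithm finds an $\varepsilon$-optimal policy within the target budget that HySRL spends on shift identification alone (Theorem 2). It weights the sources, sometimes negatively, and never classifies them.
- As a by-product, we determine the approximate polynomial degree of uniformity testing in the domain size, distance and error simultaneously (Corollary 1).

### 1.1 Related work

**Transfer RL with shifted dynamics.** The closest result is the multi-source extension of Qu et al. (2024). Wu et al. (2026) replace separability by known bias bounds for one source. Zhang and Sinclair (2026) treat shifted offline data in linear mixture MDPs. Shi et al. (2023) use many sources that are random perturbations centered at the target. Brunskill and Li (2013) use separation to cluster tasks, with enough data to identify each task. To our knowledge, the smallest useful source size under separable shifts has not been studied.

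**Learning from batches.** If a constant fraction of size-$m$ batches is adversarial, a distribution can be learned to error of order $1/\sqrt m$ and no better (Qiao and Valiant, 2018). Our shifted batches are i.i.d. and separated from the truth, which permits far smaller error. Tian et al. (2017) and Vinayak et al. (2019) learn a population of $N$ coins at resolution $1/m+1/\sqrt{m\log N}$. The two terms of $m^\star$ that do not involve $S$ reflect these rates. The main difficulty here is the dependence on $S$.

**Testing and polynomial degree.** Identity testing with error probability $e^{-L}$ takes $\Theta((\sqrt{SL}+L)/\beta^2)$ samples (Diakonikolas et al., 2018). The exponent $1/3$ is familiar from quantum collision finding and testing (Brassard et al., 1998; Aaronson and Shi, 2004; Bravyi et al., 2011). Sherstov and Thaler (2019) obtained degree $S^{1/3}L^{2/3}$ for permutation testing at constant distance. Our construction borrows from Brassard et al. the idea of sampling a set and then amplifying its mass.

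**Notation.** $\Delta(\mathcal S)$ is the probability simplex, $e_x$ is the point mass at $x$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The letters $c,C$ denote positive absolute constants that may change between statements. Tildes hide logarithmic factors.

## 2 Hybrid Transfer RL with Many Sources

**Background.** The target is an episodic MDP $(\mathcal S,\mathcal A,H,p_{\rm tar},r,\rho)$ with an unknown time-independent kernel. The reward $r\in[0,1]$ and the initial distribution $\rho$ are known. A Markov policy is $\varepsilon$-optimal if its expected return is within $\varepsilon$ of the best. One target sample is one transition of an episode.

Following Qu et al., we assume *$\sigma$-reachability*: each pair $(s,a)$ is visited with probability at least $\sigma$ at some step by some policy.

### 2.1 Small sources

There are $N$ sources with unknown kernels $p_1,\dots,p_N$. At every pair, source $i$ supplies $m\ge1$ draws from $p_i(\cdot\mid s,a)$. All draws are independent.

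Each source is *$\beta$-separable*: at every pair, its row either equals the target row or is at TV distance at least $\beta$ from it. For $\kappa\in(0,1]$, let $\mathcal B^\kappa$ be the set of pairs at which fewer than $\kappa N$ sources agree with the target. The agreeing sources may differ from pair to pair.

**Goal.** Fix $\varepsilon,\beta\in(0,1]$ and $\delta\in(0,1/10]$. An algorithm that knows the parameters *has target budget $T$* if the following holds on every instance with $\mathcal B^\kappa=\emptyset$. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal policy after at most $T$ target samples. Section 4.3 also treats nonempty $\mathcal B^\kappa$.

**The threshold.** Put $L=\log\frac{HSA}{\kappa\beta\varepsilon\delta}$ and define $m^\star$ as in the abstract. The proofs use the equivalent quantity

$$\Phi(m,d)=\beta\sqrt{md\,\min\{m/S,\ \sqrt{d/S},\ 1\}},$$

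which increases in both arguments. Writing $\Lambda=\log N$, we have

$$\Phi(m,m\wedge\Lambda)=\beta\min\big\{m,\ m^{3/2}S^{-1/2},\ m\sqrt{\Lambda/S},\ m^{1/2}\Lambda^{3/4}S^{-1/4},\ \sqrt{m\Lambda}\big\}.$$

After multiplication by $\beta$, the five entries have the form $L(m/m_j)^{a_j}$. Here $a_j\ge1/2$, and $m_1,\dots,m_5$ are the five terms in the expansion of $m^\star$. Hence, for $t\ge1$,

$$m\ge t^2m^\star\ \Rightarrow\ \Phi(m,m\wedge\Lambda)\ge tL,\qquad m\le \frac{m^\star}{5t^2}\ \Rightarrow\ \Phi(m,m\wedge\Lambda)\le \frac Lt.\tag{1}$$

## 3 Minimax Lower Bound for Small Sources

We first show that sources below the threshold cannot improve the worst-case rate. The proof is in Appendix A.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $S\ge4$, $A,H\ge2$, $\beta\le c$, $\kappa\le0.99$, $\sigma\le1/S$, $\delta=1/10$, $\varepsilon\le\beta^4/(SA)$ and $\log N\ge L$. If $m\le cm^\star$, then every algorithm with target budget $T$ has*

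$$T\ge cH^3SA/\varepsilon^2 .$$

The theorem puts no upper limit on $N$. If $m\le c\,(L/\beta+(SL^2/\beta^2)^{1/3})$, no number of sources helps.

**Comparison with earlier lower bounds.** The lower bound of Qu et al. uses shifts of order $\varepsilon/H^2$, which separability excludes. In Theorem 1, every shift has size at least $\beta$, and the shifted sources jointly conceal a change of order $\varepsilon/H^2$ in the others. Testing lower bounds do not imply the theorem, since Theorem 2 succeeds at sizes where testing fails.

## 4 Pooling Sources under Separable Shift

### 4.1 Signed filters

A test assigns a batch a weight in $[0,1]$, with expectation near zero for shifted sources. For pooling, the expectation and variance of the weight are all that matter. We may therefore allow large and negative weights.

**Lemma 1 (Signed filter).** *Let $\hat p\in\Delta(\mathcal S)$. Let $2\le\ell\le d\le k$, with $d,k$ integers and $\Phi(k,d)\ge C\ell$. There is an explicit randomized statistic $w$ of $9k$ i.i.d. samples whose mean $f(q)=\mathbb E_q w$ satisfies:*

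1. *$|f(q)|\le4e^{-\ell}$ if $\mathrm{TV}(q,\hat p)\ge\beta/2$;*
2. *$f(q)\ge1/2$ if $\|q-\hat p\|_2\le\beta/(64\ell\sqrt S)$;*
3. *$|f(q)|\le2$ and $\mathbb E_qw^2\le e^{5d}$ for every $q\in\Delta(\mathcal S)$.*

The proof is in Appendix B.2. We would like $f$ to depend on the Hellinger terms $(\sqrt{q_j}-\sqrt{\hat p_j})^2$. However, $f$ is a polynomial in $q$, so it cannot distinguish $\sqrt{q_j}$ from $-\sqrt{q_j}$.

We use a random distance that has this symmetry. Coordinate $j$ contributes $(\sqrt{q_j}-\sqrt{\hat p_j})^2$ with a probability governed by $(\sqrt{q_j}+\sqrt{\hat p_j})^2$, and also with the two roles exchanged. Both contributions vanish at $q=\hat p$. We estimate the Laplace transform of this distance without bias and combine the estimates using a Chebyshev polynomial.

### 4.2 Algorithm design: SignedPool

Fix an absolute constant $C_0\ge10$ and set

$$\ell=C_0L,\qquad k=\lfloor m/10\rfloor,\qquad d=k\wedge\lfloor\tfrac1{10}\log N\rfloor,\qquad n_0=\lceil2^{14}S\ell^3/\beta^2\rceil .$$

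**Step 1: Estimate the target roughly.** Use reward-free exploration to find, for each pair, a policy that reaches it. Collect $n_0$ fresh transitions from each pair, and let $\hat p(\cdot\mid s,a)$ be their empirical distribution.

**Step 2: Pool the sources.** At each pair, build the filter of Lemma 1 around $\hat p(\cdot\mid s,a)$. Apply it independently to $9k$ samples of each source $i$ to obtain $w_i$. Let $y_i$ be one further sample of that source, and compute

$$\bar w=\frac1N\sum_iw_i,\qquad \bar u=\frac1N\sum_iw_ie_{y_i}.$$

If $\bar w<\kappa/4$, put the pair in $\hat{\mathcal B}$. Otherwise let $\tilde p(\cdot\mid s,a)$ be a distribution nearest to $\bar u/\bar w$ in $\ell_1$.

**Step 3: Plan.** If $\hat{\mathcal B}$ is empty, return an optimal policy for $\tilde p$.

### 4.3 Theoretical guarantees

**Theorem 2.** *There is a constant $C$, depending only on $C_0$, with the following property. Suppose $\log N\ge CL$ and $m\ge Cm^\star$. With probability at least $1-\delta$, SignedPool uses*

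$$\widetilde O\Big(\frac{H^2S^2A}{\sigma^2}+\frac{HS^2A}{\sigma\beta^2}\Big)$$

*target samples, finds $\hat{\mathcal B}\subseteq\mathcal B^\kappa$, and estimates every row outside $\hat{\mathcal B}$ to TV error at most $e^{-\ell/2}$. On this event, if $\mathcal B^\kappa=\emptyset$, its policy is $\varepsilon$-optimal.*

The proof is in Appendix B.3. In their common parameter range, Theorems 1 and 2 locate the threshold within an absolute constant. It has three regimes.

- **Polynomially many sources.** If $\log N\asymp L$, then $m^\star\asymp(\sqrt{SL}+L)/\beta^2$. This is the cost of testing one source.
- **More sources.** The threshold decreases as a power of $\log N$. For fixed $\beta$, it is of order $L+L\sqrt{S/\log N}+(SL^2)^{1/3}$. Saving a factor $t$ over testing requires $\log N\gtrsim t^{2/3}L$, so large savings need very many sources.
- **Unlimited sources.** Once $\log N\ge L/\beta+(SL^2/\beta^2)^{1/3}$, the threshold has that same order and stops decreasing.

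**Extension to pairs that must be relearned.** Let $S\ge2$ and $\beta\le1/3$. Generate a synthetic dataset from $\tilde p$ outside $\hat{\mathcal B}$. On $\hat{\mathcal B}$, use a point mass at a state minimizing $\hat p(\cdot\mid s,a)$. Its distance from the target row is at least $1-1/S-\beta/2\ge\beta$.

With $n_1$ samples per pair, this dataset is within TV distance $SAn_1e^{-\ell/2}$ of data from a single $\beta$-separable source with shifted region $\hat{\mathcal B}$. For large $C_0$, that distance is at most $\delta$ at the source size HySRL requires. Theorem 2 of Qu et al. then gives an $\varepsilon$-optimal policy with probability at least $1-3\delta$ from

$$\widetilde O\big(H^3|\mathcal B^\kappa|/\varepsilon^2+H^2S^2A/(\sigma\beta)^2\big)$$

target samples.

**Connection with approximate degree.** The following consequence is proved in Appendix C.3.

**Corollary 1.** *Let $S\ge4$, $\beta\le c$ and $\ell\ge C$. Consider real polynomials that equal $1$ at the uniform distribution and have modulus at most $e^{-\ell}$ at every distribution $\beta$-far from it. Their least degree is $\Theta(\ell/\beta+(S\ell^2/\beta^2)^{1/3})$. This order is attained by a polynomial bounded by $4$ on the simplex.*

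Canonne et al. (2024) conjecture that quantum uniformity testing needs $\Omega(\min\{S^{1/3}/\beta^{4/3},\sqrt S/\beta\})$ queries. For large $S$ and small $\beta$, Corollary 1 shows that the approximate degree of the problem is of smaller order.

## 5 Conclusion

Under separable shift, many small sources can replace one large source once each holds order $m^\star$ samples per pair, and in the worst case they cannot do so earlier. Our lower bound assumes polynomially small $\varepsilon$, and we have not optimized the target budget above the threshold. Sources that agree with the target only approximately remain to be studied.

## References

- S. Aaronson and Y. Shi (2004). Quantum lower bounds for the collision and the element distinctness problems. *J. ACM*.
- G. Brassard, P. Høyer and A. Tapp (1998). Quantum cryptanalysis of hash and claw-free functions. *LATIN*.
- S. Bravyi, A. Harrow and A. Hassidim (2011). Quantum algorithms for testing properties of distributions. arXiv:0907.3920.
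- E. Brunskill and L. Li (2013). Sample complexity of multi-task reinforcement learning. *UAI*.
- C. Canonne, R. Kothari and R. O'Donnell (2024). Uniformity testing when you have the source code. arXiv:2411.04972.
- I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price (2018). Optimal identity testing with high probability. arXiv:1708.02728.
- I. Diakonikolas and D. Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- J. Garnett and D. Marshall (2005). *Harmonic Measure*. Cambridge University Press.
- L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
- Y. Polyanskiy, A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *COLT*.
- M. Qiao and G. Valiant (2018). Learning discrete distributions from untrusted batches. arXiv:1711.08113.
- C. Qu, L. Shi, K. Panaganti, P. You and A. Wierman (2024). Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. arXiv:2411.03810.
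- A. Sherstov and J. Thaler (2019). Vanishing-error approximate degree and QMA complexity. Preprint.
- C. Shi, W. Xiong, C. Shen and J. Yang (2023). Provably efficient offline reinforcement learning with perturbed data sources. arXiv:2306.08364.
- K. Tian, W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- R. K. Vinayak, W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.
- Z. Wu, R. Zheng, J. Zuo, Z. Xu and F. Kong (2026). A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207.
- M. Zhandry (2012). How to construct quantum random functions. *FOCS*.
- Z. Zhang and S. Sinclair (2026). Offline-online reinforcement learning for linear mixture MDPs. arXiv:2604.11994.

## Appendix A Proof of the Minimax Lower Bound

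### A.1 Preliminaries and notation

For $w:\mathcal S^m\to\mathbb R$, write

$$f(q)=\sum_xw(x)\prod_{l=1}^m q(x_l),\qquad M=\max_{\Delta(\mathcal S)}|f|.$$

If $w$ is symmetric, the polarization identity gives

$$|w(x)|=\frac1{m!}\Big|\sum_{\emptyset\ne I\subseteq[m]}(-1)^{m-|I|}|I|^mf\Big(\frac1{|I|}\sum_{l\in I}e_{x_l}\Big)\Big|\le(2e)^mM.\tag{2}$$

Let $n=S-2$ and name the states $1,\dots,n,s_g,s_b$. Let $p^0$ be any distribution that gives each of $1,\dots,n$ the same mass $\bar p\ge1/(2n)$. Define

$$\mathcal F=\{q\in\Delta(\mathcal S):\mathrm{TV}(q,p^0)\ge2\beta\}.$$

The next lemma limits how small $f$ can be on $\mathcal F$. It is proved in Appendix C.1.

**Lemma 2.** *Let $S\ge4$, $\beta\le c$, $1\le d\le m$ and $\Phi(m,d)\le cd$. If $\|w\|_\infty\le e^{3d}M$, then*

$$\max_{\mathcal F}|f|\ge\tfrac18e^{-C\Phi(m,d)}M.$$

We turn this inequality into hard sources by duality. The combination of duality and complex analysis follows the approach of Polyanskiy et al. (2017).

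### A.2 Proof of Theorem 1

**Construct the targets.** We modify the hard instance of Qu et al. by replacing its self-loops with uniform jumps. For $t\in[-1,1]$, let

$$p^t(j)=\frac{1-1/H}{n}\quad(j\le n),\qquad p^t(s_g)=\frac{1+t}{2H},\qquad p^t(s_b)=\frac{1-t}{2H}.$$

Put $\gamma=110\varepsilon/H$, which is at most $\beta$ when $c$ is small. For $\mathbf a\in\mathcal A^n$, the target $\mathcal M_{\mathbf a}$ has row $p^\gamma$ at $(j,a_j)$ and row $p^0$ at every other $(j,a)$. The states $s_g,s_b$ are absorbing. The reward is $1$ at $s_g$ and $0$ elsewhere, and $\rho$ is uniform on $[n]$.

Each $j$ is reached at step 1 with probability $1/n$. A policy avoiding the actions $a_j$ is in each absorbing state at step $H$ with probability at least $1/4$. Thus $\mathcal M_{\mathbf a}$ is $1/S$-reachable. Every $q\in\mathcal F$ is $\beta$-far from both $p^0$ and $p^\gamma$.

**Make the sources uninformative.** Let $\kappa_1=1.005\kappa\le0.995$. For probability measures $\nu_0,\nu_1$ on $\mathcal F$, define priors on rows and their batch laws by

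$$\mu_0=\kappa_1\delta_{p^0}+(1-\kappa_1)\nu_0,\qquad \mu_1=\kappa_1\delta_{p^\gamma}+(1-\kappa_1)\nu_1,\qquad Q_b=\int q^{\otimes m}d\mu_b(q).$$

We claim that some choice gives $\|Q_0-Q_1\|_1\le N^{-2}$.

Suppose not. The possible differences $Q_0-Q_1$ form a compact convex set. Separating it from the $\ell_1$ ball of radius $N^{-2}$ gives $w$ with $\|w\|_\infty\le1$ and

$$\kappa_1\big(f(p^0)-f(p^\gamma)\big)-(1-\kappa_1)\big(\max_{\mathcal F}f-\min_{\mathcal F}f\big)>N^{-2}.\tag{3}$$

Symmetrize $w$ and subtract a constant so that $\max_{\mathcal F}f=-\min_{\mathcal F}f=:\eta$. This preserves (3) and leaves $\|w\|_\infty\le2$.

By (3), $2M>N^{-2}$, so $\|w\|_\infty\le N^3M$. Together with (2), this gives $\|w\|_\infty\le e^{3d}M$ for $d=m\wedge\log N$.

By (1), we can make $\Phi(m,d)/L$ smaller than any fixed constant by decreasing $c$. The same holds for $\Phi(m,d)/d$: use $\Phi\le\beta m$ when $d=m$, and $d\ge L$ otherwise. Lemma 2 therefore yields

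$$\eta\ge\tfrac18e^{-L/8}M.\tag{4}$$

On the other hand, $t\mapsto f(p^t)$ has degree at most $m$ and is bounded by $M$ on $[-1,1]$. Bernstein's polynomial inequality gives $|f(p^0)-f(p^\gamma)|\le2m\gamma M$. By (3), $\eta\le201\kappa m\gamma M$.

Our assumptions imply $m\le m^\star\le5L\sqrt S/\beta^2\le5L/\sqrt\varepsilon$ and $e^L\le10H/(\kappa\varepsilon^2)$. Hence

$$\eta\le CL\frac{\kappa\sqrt\varepsilon}{H}M\le 2CLe^{-L/4}M.$$

This contradicts (4) for small $c$, because $L\ge\log(1/c)$. The claim follows.

**Reduce to online RL.** Given $\mathbf a$, draw each source row independently, from $\mu_1$ at $(j,a_j)$ and from $\mu_0$ at every other $(j,a)$. All sources agree with the target at $s_g$ and $s_b$. These sources are $\beta$-separable. Since $\kappa N\ge SA/\beta$, a Chernoff bound gives

$$\mathbb P(\mathcal B^\kappa\ne\emptyset)\le SA\exp(-10^{-5}\kappa N)\le0.01.$$

Replacing every $Q_1$ batch by a $Q_0$ batch changes the law of the data by at most $SA/N\le0.01$ in TV. The resulting data do not depend on $\mathbf a$ and can be simulated. An algorithm with budget $T$ thus yields a purely online algorithm that uses $T$ samples and succeeds on every $\mathcal M_{\mathbf a}$ with probability at least $0.88$.

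**Bound the online cost.** Under any policy, state $j$ has probability $(1-1/H)^{h-1}/n$ at step $h$. The suboptimality of the output $\pi$ is therefore $\Gamma\cdot\mathrm{err}$, where

$$\Gamma=\sum_{h=1}^H\Big(1-\frac1H\Big)^{h-1}\frac{\gamma(H-h)}{2H}\ge\frac{\gamma H}{22}=5\varepsilon,\qquad \mathrm{err}=\frac1n\sum_j\big(1-\bar\pi(a_j\mid j)\big).$$

Here $\bar\pi$ averages the $\pi_h$ with weights proportional to the summands of $\Gamma$. Success forces $\mathrm{err}\le0.2$, so $\mathbb E\,\mathrm{err}\le0.32$.

Take $\mathbf a$ uniform, and compare $\mathcal M_{\mathbf a}$ with the MDP in which all rows at $j$ are $p^0$. That MDP does not depend on $a_j$, and it visits $j$ at most $T/n$ times in expectation. Also,

$$\mathrm{KL}(p^0,p^\gamma)=-\tfrac1{2H}\log(1-\gamma^2)\le\gamma^2/H.$$

The KL chain rule, Pinsker's inequality and Jensen's inequality give

$$\mathbb E\,\bar\pi(a_j\mid j)\le\frac1A+\sqrt{\frac{\gamma^2T}{2HnA}}.$$

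If $T\le HnA/(50\gamma^2)$, then $\mathbb E\,\mathrm{err}\ge0.4$, a contradiction. Hence $T\ge cH^3SA/\varepsilon^2$. ∎

## Appendix B Proof of the Upper Bound

### B.1 Preliminaries and notation

Let $\psi$ be an entire function of exponential type that is real on $\mathbb R$. Put $\hat\psi(n)=\frac{d^n}{dx^n}(e^x\psi(x))|_{x=0}$. Let $Y\sim\mathrm{Poi}(x)$, and let $Z$ be a standard complex Gaussian, so that $|Z|^2\sim\mathrm{Exp}(1)$. The classical Poisson isometry states that

$$\mathbb E\hat\psi(Y)=\psi(x),\qquad \mathbb E\hat\psi(Y)^2=\mathbb E|\psi(x+\sqrt xZ)|^2.\tag{5}$$

The first identity is Taylor's formula. For the second, the function $e^{ux}$ has $\hat\psi(n)=(1+u)^n$, and both inner products between $e^{ux}$ and $e^{u'x}$ equal $\exp(x(u+\bar u'+u\bar u'))$. The general case follows from the Borel representation of $\psi$ as an integral of $e^{ux}$ over a circle.

Let $g(s)=1-e^{-s^2}$. For real $s$, we have $\frac12\min\{s^2,1\}\le g(s)\le\min\{s^2,1\}$. With $c_0=1/4000$, define

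$$\chi_{\zeta,\theta}(v^2)=\frac14\sum_\pm g\big(\sqrt{c_0}\,(v\pm\theta)\big)\,g\big(\sqrt\zeta\,(v\mp\theta)\big).$$

The right side is even in $v$, so $\chi_{\zeta,\theta}$ is entire and of exponential type. The following variance bound is proved in Appendix C.2.

**Lemma 3.** *Let $0\le\zeta\le c_0$ and $0\le\theta\le1$, and let $J\ge1$ be an integer. For $\psi(x)=(1-\chi_{\zeta,\theta}(x/J))^J$ and every Poisson variable $Y$,*

$$\mathbb E\hat\psi(Y)^2\le\exp(\zeta^2\theta^4).$$

### B.2 Proof of Lemma 1

**Flatten and Poissonize.** As in Diakonikolas and Kane (2016), split each state $s$ into $1+\lfloor S\hat p(s)\rfloor$ cells, and send each sample to a uniform cell of its state. This preserves TV distance and does not increase $\ell_2$ distance. There are at most $2S$ cells. Write their masses as $q_j$ and $\hat p_j$, so that $\hat p_j\le1/S$.

For now, use $\mathrm{Poi}(k)$ samples. The cell counts $Y_j\sim\mathrm{Poi}(kq_j)$ are then independent. Set

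$$J=\lceil k/S\rceil,\qquad v_j=\sqrt{kq_j/J},\qquad\theta_j=\sqrt{k\hat p_j/J}\le1,\qquad x_0=\frac{c_0\beta^2k^2}{1024JS}.$$

**Define a random distance.** For each cell $j$, take $J$ independent variables with the following law. For each choice of sign, the variable equals $(v_j\mp\theta_j)^2$ with probability $\frac14g(\sqrt{c_0}(v_j\pm\theta_j))$. Otherwise it equals zero. Let $X$ be the sum of all these variables, taken independently across cells. For every $\zeta\ge0$,

$$\Psi_\zeta(q):=\mathbb Ee^{-\zeta X}=\prod_j\big(1-\chi_{\zeta,\theta_j}(v_j^2)\big)^J.$$

Since $g(s)\le s^2$,

$$\mathbb EX\le\frac{c_0J}2\sum_j(v_j^2-\theta_j^2)^2\le\frac{512Sx_0}{\beta^2}\|q-\hat p\|_2^2.\tag{6}$$

Now suppose $\mathrm{TV}(q,\hat p)\ge\beta/2$, and let $D_j=\theta_j^2-v_j^2$. The positive $D_j$ sum to at least $k\beta/(2J)$. For those $j$ and any $\lambda>0$,

$$\chi_{\lambda,\theta_j}(v_j^2)\ge\frac{c_0}{16}(v_j+\theta_j)^2\min\{\lambda(\theta_j-v_j)^2,1\}\ge\frac{c_0}{16}\min\{\lambda D_j^2,D_j\}\ge\frac{c_0}{16}\Big(D_j-\frac1\lambda\Big).$$

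Taking $\lambda=8SJ/(k\beta)$ gives $\Psi_\lambda(q)\le e^{-c_0k\beta/64}$. Since $k\beta\ge\Phi(k,d)\ge C\ell$,

$$\mathbb P(X\le x_0)\le e^{\lambda x_0}\Psi_\lambda(q)\le e^{-c_0k\beta/128}\le e^{-\ell}.\tag{7}$$

**Apply a Chebyshev polynomial.** Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, let $y_0=e^{-\ell^2/d^2}$, and put

$$P(y)=\frac{\mathsf T_d(2y/y_0-1)}{\mathsf T_d(2/y_0-1)}=\sum_{i=0}^da_iy^i.$$

The denominator is at least $\frac12(1+2\ell/d)^d\ge\frac12e^\ell$. Thus $P(1)=1$, $|P|\le1$ on $[0,1]$, and $|P|\le2e^{-\ell}$ on $[0,y_0]$. Markov's polynomial inequality gives $|P'|\le2d^2$ on $[0,1]$.

All roots of $P$ are positive, so its coefficients alternate in sign. The extremal property of $\mathsf T_d$ gives $\sum_i|a_i|=|P(-1)|\le\mathsf T_d(3)\le6^d$.

With $\zeta_1=\ell^2/(d^2x_0)$, define

$$f_0(q)=\sum_ia_i\Psi_{i\zeta_1}(q)=\mathbb E\,P(e^{-\zeta_1X}).$$

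Always $|f_0|\le1$. In case 1 of the lemma, (7) gives $|f_0|\le3e^{-\ell}$. In case 2, (6) gives $f_0\ge1-2d^2\zeta_1\mathbb EX\ge3/4$.

**Bound the second moment.** Let $\tau=d\zeta_1$ and $\mu=k/(JS)\ge\frac12\min\{k/S,1\}$. Then

$$\tau\mu=\frac{1024\ell^2}{c_0\beta^2kd}=\frac{1024\ell^2}{c_0\Phi(k,d)^2}\min\{k/S,\sqrt{d/S},1\}.$$

For large $C$, this implies $\tau\le c_0$ and $\tau\mu\le\sqrt{d/S}$. Since $\theta_j^2\le\mu$ and $\sum_j\theta_j^2=S\mu$, we obtain $\tau^2\sum_j\theta_j^4\le d$.

For $\zeta\le\tau$, let $W_\zeta=\prod_j\hat\psi_j(Y_j)$, where $\psi_j(x)=(1-\chi_{\zeta,\theta_j}(x/J))^J$. By independence, (5) and Lemma 3, we have $\mathbb EW_\zeta=\Psi_\zeta(q)$ and $\mathbb EW_\zeta^2\le e^d$. Hence

$$w_0=\sum_ia_iW_{i\zeta_1}$$

has mean $f_0(q)$ and second moment at most $36^de^d\le e^{5d}$.

**Return to a fixed batch size.** Set $w=w_0$ if the Poisson sample size is at most $9k$, and $w=0$ otherwise. The latter event has probability at most $e^{-7k}$. By Cauchy–Schwarz,

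$$|f-f_0|\le e^{(5d-7k)/2}\le e^{-\ell}.$$

All three claims follow. ∎

### B.3 Proof of Theorem 2

**Collect the target samples.** We use Lemmas 1 and 3 of Qu et al. (2024), with their input $\beta$ set to $1$. With probability at least $1-\delta/2$, the exploration loop of their Algorithm 2 stops within $\widetilde O(H^2S^2A/\sigma^2)$ samples. Its model then predicts, to within $\sigma/8$, the probability that any policy visits any pair at any step. This loop uses no source data.

For each pair, choose a policy and step maximizing the predicted probability. The true probability is at least $3\sigma/4$. By a Chernoff bound, $\lceil4n_0/\sigma\rceil$ episodes provide $n_0$ independent transitions, except with probability $e^{-\ell}$. Summing over pairs gives the stated target cost.

Fix a pair with target row $p$. We have $\mathbb E\|\hat p-p\|_2\le n_0^{-1/2}$. By McDiarmid's inequality, except with probability $e^{-\ell}$,

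$$\|\hat p-p\|_2\le\frac{1+\sqrt\ell}{\sqrt{n_0}}\le\frac{\beta}{64\ell\sqrt S}.$$

Condition on target data for which this holds at every pair. Then $\mathrm{TV}(\hat p,p)\le\beta/2$, so every shifted source is $\beta/2$-far from $\hat p$.

**Control the pooled estimates.** For large $C$, we have $\ell\le d\le k$ and

$$\Phi(k,d)\ge20^{-3/2}\Phi(m,m\wedge\log N).$$

By (1), Lemma 1 applies. Since $y_i$ is independent of $w_i$,

$$\mathbb E(\bar u-\bar wp)=\frac1N\sum_if(p_i)(p_i-p).$$

Agreeing sources contribute zero, so this vector has $\ell_1$ norm at most $8e^{-\ell}$. Outside $\mathcal B^\kappa$, we also have $\mathbb E\bar w\ge\kappa/2-4e^{-\ell}$.

Because $e^{5d}\le\sqrt N$, the variance of $\bar w$ is at most $N^{-1/2}$. Likewise, the mean squared $\ell_1$ deviation of $\bar u-\bar wp$ from its mean is at most $2SN^{-1/2}$. Both deviations are therefore at most $e^{-\ell}$ at every pair, except with probability $3S^2Ae^{2\ell}N^{-1/2}$. The total failure probability is at most

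$$\delta/2+2SAe^{-\ell}+3S^2Ae^{2\ell}N^{-1/2}\le\delta.$$

**Conclude.** Outside $\mathcal B^\kappa$, we have $\bar w\ge\kappa/2-5e^{-\ell}\ge\kappa/4$. Thus $\hat{\mathcal B}\subseteq\mathcal B^\kappa$. Projection at most doubles the $\ell_1$ error, so at every accepted pair,

$$\mathrm{TV}(\tilde p,p)\le\|\bar u/\bar w-p\|_1\le36e^{-\ell}/\kappa\le e^{-\ell/2}.$$

If all pairs are accepted, the simulation lemma bounds the suboptimality of the returned policy by $2H^2e^{-\ell/2}\le\varepsilon$. ∎

## Appendix C Auxiliary Proofs

### C.1 Proof of Lemma 2

Normalize $M=1$, and write $\eta=\max_{\mathcal F}|f|$ and $\Phi=\Phi(m,d)$. Choose $p$ of full support with $|f(p)|\ge1/2$. If $p\in\mathcal F$, we are done, so assume $\|p-p^0\|_1<4\beta$. Form $K=\lfloor n/2\rfloor$ disjoint pairs $(x_j,x_j')$ from $[n]$. Note that $K\ge n/3$ and $K\ge S/5$.

**An analytic inequality.** In the unit disc slit along $[t,1]$, the circle has harmonic measure $\frac4\pi\arctan\sqrt t\le2\sqrt t$ at the origin. We combine this with the two-constants theorem (see Garnett and Marshall, 2005).

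Suppose $G$ is analytic near $\{|u|\le V\}$, with $|G(0)|\ge1/2$ and $|G|\le e^{4d}$ on that disc. Let $0<u_0\le V/16$ and $\eta'=\max_{[u_0,V]}|G|$. If $\eta'\le1$, the theorem gives $\frac12\le\sqrt{\eta'}\exp(8d\sqrt{u_0/V})$. So in all cases,

$$\max_{[u_0,V]}|G|\ge\tfrac14\exp\big(-16d\sqrt{u_0/V}\big).\tag{8}$$

In each case below, we construct such a $G$ with $G(0)=f(p)$ and $d\sqrt{u_0/V}\le C\Phi$. The hypothesis $\Phi\le cd$ then ensures $u_0\le V/16$.

**Case 1: $m/S\ge\min\{\sqrt{d/S},1\}$.** We use Paninski's (2008) perturbation with a complex amplitude. Let $b_j=\min\{p(x_j),p(x_j'),1/(2n)\}$. Then $\sum_jb_j\ge K/(2n)-4\beta\ge1/8$. For independent uniform signs $z_j$, put

$$q_{z,t}=p+t\sum_jz_jb_j(e_{x_j}-e_{x_j'}),\qquad G(t^2)=\mathbb E_zf(q_{z,t}).$$

The expectation is even in $t$, so $G$ is a polynomial. For real $t\in[32\beta,1]$, the distribution $q_{z,t}$ is $4\beta$-far from $p$ and hence lies in $\mathcal F$. Thus $|G|\le\eta$ on $[u_0,1]$, where $u_0=1024\beta^2$.

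Let $a_j=b_j^2(1/p(x_j)+1/p(x_j'))\le1/n$, and let $z'$ be an independent copy of $z$. For complex $u=t^2$ with $|u|\le1$, Cauchy–Schwarz with respect to $p^{\otimes m}$ gives

$$\big\|\mathbb E_zq_{z,t}^{\otimes m}\big\|_1^2\le\mathbb E_{z,z'}\Big(1+|u|\sum_jz_jz_j'a_j\Big)^m\le\prod_j\cosh(m|u|a_j)\le\exp\Big(\min\Big\{m|u|,\frac{m^2|u|^2}S\Big\}\Big).$$

Take $V=\max\{d,\sqrt{dS}\}/m$. The case assumption and $d\le m$ give $V\le1$. Then $|G|\le e^{4d}$ for $|u|\le V$, and $d\sqrt{u_0/V}=32\Phi$. Inequality (8) proves the claim.

**Case 2: $m/S<\min\{\sqrt{d/S},1\}$.** Here $\Phi=\beta m\sqrt{d/S}\le\beta S$. We use a Pólya urn, as a continuous analogue of Zhandry's (2012) small-range distributions. For $y\in\mathcal S^m$, let $n_l(y)$ count the occurrences of $y_{l+1}$ among $y_1,\dots,y_l$. Define

$$G(u)=\sum_yw(y)\prod_{l=0}^{m-1}\frac{p(y_{l+1})+u\,n_l(y)}{1+ul}.$$

Then $G(0)=f(p)$. For $u>0$, we have $G(u)=\mathbb Ef(q)$ with $q\sim\mathrm{Dirichlet}(p/u)$. Take $V=d/(2m^2)$, so that $Vl\le1/2$. Summing over $y_m,\dots,y_1$ in turn gives, for $|u|\le V$,

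$$|G(u)|\le e^{3d}\prod_{l<m}\frac{1+Vl}{1-Vl}\le e^{3d+3Vm^2/2}\le e^{4d}.$$

Let $u\ge u_0:=C_1\beta^2/K$, with $C_1$ a large constant. We show that $\mathbb P(q\notin\mathcal F)\le16^{-K}$.

The ratios $t_j=q(x_j)/(q(x_j)+q(x_j'))$ are independent, with laws $\mathrm{Beta}(p(x_j)/u,p(x_j')/u)$. The remainder in Stirling's formula is positive and decreasing, so a $\mathrm{Beta}(a,b)$ density at $t$ is at most

$$\frac1{t(1-t)}\sqrt{\frac{ab}{2\pi(a+b)}}.$$

On $[1/4,3/4]$, this is at most $2\sqrt{a+b}$.

Call pair $j$ *light* if $p(x_j)+p(x_j')\le4/K$, and *balanced* if $|t_j-1/2|\le48\beta$. At least $3K/4$ pairs are light. By the density bound, a light pair is balanced with probability at most $384/\sqrt{C_1}\le2^{-10}$.

If $q\notin\mathcal F$, at least $3K/4$ pairs satisfy

$$|q(x_j)-\bar p|+|q(x_j')-\bar p|\le16\beta/K\le96\beta\bar p,$$

and these pairs are balanced. At least $K/2$ light pairs must then be balanced. This has probability at most $2^K2^{-5K}=16^{-K}$, as claimed.

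Thus $|G|\le\eta+16^{-K}$ on $[u_0,V]$, and $d\sqrt{u_0/V}\le\sqrt{10C_1}\,\Phi$. By (8),

$$\eta+16^{-K}\ge\tfrac14e^{-C\Phi}.$$

Finally, $\Phi\le5\beta K$ gives $e^{-C\Phi}\ge2^{-K}\ge8\cdot16^{-K}$ for small $\beta$. Hence $\eta\ge\frac18e^{-C\Phi}$. ∎

### C.2 Proof of Lemma 3

Let $Y$ have mean $Jv^2$ with $v\ge0$. Write

$$\chi=\chi_{\zeta,\theta}(v^2)\in[0,\tfrac12],\qquad\chi'=\chi_{\zeta,\theta}(v^2+vZ/\sqrt J).$$

By (5), we must bound $\mathbb E|1-\chi'|^{2J}$. Put $z=|Z|/\sqrt J$ and $b=\min\{1,\sqrt\zeta(v+\theta)\}$.

**Bound the increment of $\chi$.** Write $v^2+vZ/\sqrt J=(v+\omega)^2$ with $\mathrm{Re}(v+\omega)\ge0$. Then $|\omega||2v+\omega|=vz$ and $|2v+\omega|\ge\max\{v,|\omega|\}$. Therefore

$$|\omega|\le z,\qquad|\omega|^2\le vz.\tag{9}$$

For real $s$, complex $h$ and $t\in[0,1]$, we have $|e^{-(s+th)^2}|\le e^{-s^2/2+|h|^2}$ and $|s|e^{-s^2/2}\le\sqrt{g(s)}$. Integrating $g'$ from $s$ to $s+h$ gives

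$$|g(s+h)-g(s)|\le\big[(\sqrt{g(s)}+|h|)^2-g(s)\big]e^{|h|^2}.\tag{10}$$

Fix one sign in the definition of $\chi$, and call the two factors $\alpha_1=g(\sqrt{c_0}(v\pm\theta))$ and $\alpha_2=g(\sqrt\zeta(v\mp\theta))$. By (10) and $\zeta\le c_0$, replacing $v$ by $v+\omega$ changes their product by at most

$$e^{2c_0z^2}\big(2\sqrt{\alpha_1\alpha_2}\,E+E^2\big),\qquad E=\big(\sqrt{\zeta\alpha_1}+\sqrt{c_0\alpha_2}\big)|\omega|+\sqrt{c_0\zeta}\,|\omega|^2.$$

Both $\sqrt{\zeta\alpha_1}$ and $\sqrt{c_0\alpha_2}$ are at most $\sqrt{c_0}\,b$. By (9), treating $b<1$ and $b=1$ separately,

$$\sqrt\zeta|\omega|^2\le z\min\{\sqrt\zeta v,\sqrt{c_0}z\}\le bze^{c_0z^2}.$$

Hence $E\le3\sqrt{c_0}\,bze^{c_0z^2}$. Sum over the two signs and use $\alpha_1\alpha_2\le4\chi$ and $1-\chi\ge1/2$ to obtain

$$\Big|\frac{1-\chi'}{1-\chi}-1\Big|\le\frac UJe^{4c_0|Z|^2/J},\qquad U=\eta_1|Z|+\eta_2|Z|^2,$$

where $\eta_1=12\sqrt{c_0J\chi}$ and $\eta_2=9c_0b^2$.

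**Take the Gaussian expectation.** Let $R=((1-\chi')/(1-\chi))^J$. It is an entire function of $Z$ of exponential type, so $\mathbb ER=1$ by the mean value property. The binomial expansion gives

$$|R-1|\le e^{4c_0|Z|^2}(e^U-1)\le e^{4c_0|Z|^2}Ue^U.$$

Using $2\eta_1|Z|\le4\eta_1^2+|Z|^2/4$ and $26c_0\le1/4$,

$$|R-1|^2\le(\eta_1^2+\eta_2^2)e^{4\eta_1^2}\,(|Z|^2+|Z|^4)e^{|Z|^2/2}.$$

The factor depending on $Z$ has expectation $20$. Thus

$$\mathbb E|R|^2=1+\mathbb E|R-1|^2\le\exp(24\eta_1^2+20\eta_2^2).$$

With $c_0=1/4000$, it follows that

$$\mathbb E|1-\chi'|^{2J}\le\exp\big(-2J\chi+3456c_0J\chi+1620c_0^2b^4\big)\le\exp(-\chi+b^4/256).$$

If $v\le3\theta$, then $b^4\le256\zeta^2\theta^4$, which proves the lemma. If $v>3\theta$, then $v-\theta\ge(v+\theta)/2$, and

$$\chi\ge\tfrac14\,g\big(\sqrt{c_0}(v-\theta)\big)\,g\big(\sqrt\zeta(v+\theta)\big)\ge\frac14\cdot\frac{b^2}8\cdot\frac{b^2}2=\frac{b^4}{64}.$$

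In that case the second moment is at most $1$. ∎

### C.3 Proof of Corollary 1

For the upper bound, apply Lemma 1 with $\hat p$ uniform, $d=k$, and $\ell+3$ in place of $\ell$. Its hypotheses hold for some $k=O(\ell/\beta+(S\ell^2/\beta^2)^{1/3})$. The mean $f$ is a polynomial of degree at most $9k$, and $f/f(\hat p)$ has the required properties.

For the lower bound, homogenize a polynomial of degree $m$ using $\sum_xq(x)=1$. This writes it on the simplex as $\mathbb E_qw$ for a symmetric $w$, with $M\ge1$. By (2), Lemma 2 applies with $d=m$ and $p^0$ uniform. It gives $e^{-\ell}\ge\frac18e^{-C\Phi(m,m)}$. For large $\ell$, this means

$$\beta m\min\{1,\sqrt{m/S}\}\ge c\ell,$$

which is the stated lower bound on $m$. ∎
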